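# Sharp Comparison of the Embedded Wasserstein and Sturm's Gromov–Wasserstein Distance in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sturm's Gromov–Wasserstein distance compares two distributions after embedding them isometrically into the best possible common metric space. The embedded Wasserstein distance fixes this space in advance. We determine the cost of that restriction in high dimension. If one measure is the standard Gaussian on $\mathbb R^d$ and the other is arbitrary, the two distances differ by a factor of order at most $\sqrt{\log d}$, and this order is attained. The upper bound extends to Gaussian mixtures whose mixing law satisfies a Poincaré inequality, and both bounds hold for the uniform measure on the sphere. The estimate also has a sharp dimension-free form: a small relative Sturm distance $\delta$ forces a relative embedded Wasserstein distance of order at most $\delta\sqrt{\log(1/\delta)}$. These results follow from a rigidity theorem, which shows that every nearly isometric transport plan is close to a rigid motion.

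## 1. Introduction

Distributions on different spaces can be compared by placing both in a common metric space and solving an optimal transport (OT) problem there. Sturm (2006) optimizes over all such spaces. The resulting Gromov–Wasserstein (GW) distance, SGW, is intrinsic, but its optimal space is abstract and provides no coordinates for the data. Beier, Piening, Beinert and Steidl (2025) therefore fix a reference space $Z$, such as $\mathbb R^d$ or a sphere. Their joint embedding model converges, for strong penalization, to the corresponding embedded Wasserstein distance EW.

Clearly $\mathrm{SGW}\le \mathrm{EW}$. Whether EW is a faithful substitute depends on the converse: if two distributions can be aligned in some metric space, can they be aligned almost as well in $Z$? For $Z=\mathbb R^d$, this asks whether a rigid motion can replace an arbitrary nearly isometric correspondence. Unsupervised Procrustes alignment relies on this premise, typically in hundreds of dimensions.

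For degenerate measures, no linear bound holds even in the plane. We show that regularity of only one of the two measures suffices, and that the loss is then of order $\sqrt{\log d}$.

### 1.1. Previous Work

**Optimal Transport with Invariances.** The two GW distances are due to Sturm (2006) and Mémoli (2011). On Euclidean spaces, EW is the Wasserstein Procrustes problem (Grave et al., 2019), named embedded Wasserstein distance by Salmona et al. (2023). The closest earlier result is due to Mémoli (2008). For bounded subsets of $\mathbb R^d$, he proved a Hölder bound for EW in terms of SGW, with a constant depending on the dimension and the diameter. Mémoli & Needham (2022) give a version for Monge maps and leave the optimality of such bounds open.

**Stability of Isometries.** Hyers & Ulam (1945) showed that a surjective map of Hilbert space with bounded additive distortion is uniformly close to an isometry. On general bounded sets, only a square-root estimate holds (Alestalo et al., 2001). For bi-Lipschitz maps of the unit ball, the uniform error has the sharp dimensional factor $\log d$ (Matoušková, 2002; Kalton, 2003). These results assume uniform control of all distances. SGW allows large distortion on a set of small measure, and in high dimension such a set can contain almost all of the test configurations that those proofs would need near a given point. Mean-square rigidity is known from Friesecke et al. (2002) and, in linearized form, from the Gaussian Korn inequality (Carrapatoso et al., 2022; Courtade & Fathi, 2024). Both assume control of the derivative, which SGW does not provide.

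**Information-Constrained Transport.** Bai et al. (2023) study OT under a mutual information constraint. Liu (2026) describes the largest correlation of a random vector with a Gaussian under such a constraint by a rate-distortion integral. Our Proposition 4.2 is a square-function estimate in this spirit. It uses the transport inequality of Talagrand (1996), the functional representation lemma of Li & El Gamal (2018), and the standard device of resampling from the posterior of a Gaussian channel.

### 1.2. Contribution

1. We prove that every nearly isometric plan starting from a Gaussian, or from a Gaussian mixture with a Poincaré inequality, is close to a rigid motion. The second marginal is arbitrary.
2. We deduce that EW and SGW are equivalent up to $\sqrt{\log d}$. For the standard Gaussian, we determine the optimal modulus up to universal constants, simultaneously in the dimension and the distance.
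3. We obtain the same sharp factor when the reference space is a sphere.
4. We show that Mémoli's distance can be smaller than EW by a factor of order $\sqrt d$, and we relate this to marginal penalization.

The proofs are collected in Appendix A.

## 2. OT-Based Distances

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors. For a random vector, $\|u\|:=(\mathbb E|u|^2)^{1/2}$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and for a function on $\mathbb R^d$, $\|\cdot\|$ is the $L^2(\gamma)$ norm. The constants in $C$, $\lesssim$, $\asymp$ and $O(\cdot)$ are universal. We set
$$\ell(\varepsilon):=\log\Big(2+\frac d{1+\varepsilon^2}\Big).$$

Let $(Z,d_Z)$ be $\mathbb R^d$, or the sphere $\mathbb S^{d-1}$ with its geodesic distance. Let $\mu,\nu$ be probability measures on $Z$ with finite second moments, and let W be the Wasserstein-2 distance. *Sturm's GW distance* is
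$$\mathrm{SGW}(\mu,\nu):=\inf \mathrm W(I_{1,\sharp}\mu,I_{2,\sharp}\nu),$$
where $I_1,I_2$ range over isometric embeddings of the two supports into an arbitrary common metric space. The *embedded Wasserstein distance* allows only embeddings into $Z$. These extend to isometries of $Z$, so
$$\mathrm{EW}(\mu,\nu)=\inf_{\Phi\in\mathrm{Iso}(Z)}\mathrm W(\Phi_\sharp\mu,\nu).$$
*Mémoli's GW distance* is $\mathrm{GW}(\mu,\nu):=\inf\|d_Z(x,x')-d_Z(y,y')\|$, where $(x,y)$ and $(x',y')$ are independent copies of a transport plan.

A pair $(x,y)$ of random points is an *$\varepsilon$-isometric plan* if there are a Borel set $\Gamma$ of full probability and a Borel function $f\colon\Gamma\to[0,\infty)$ with $\|f(x,y)\|\le\varepsilon$ and
$$|d_Z(x,x')-d_Z(y,y')|\le f(x,y)+f(x',y')\quad\text{for all }(x,y),(x',y')\in\Gamma. \tag{1}$$
The following reformulation is essentially Sturm's description of SGW by couplings of metrics.

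**Proposition 2.1.** *$\mathrm{SGW}(\mu,\nu)$ is the infimum of all $\varepsilon>0$ for which an $\varepsilon$-isometric plan with marginals $\mu,\nu$ exists.*

## 3. Embedded Wasserstein Versus Sturm's Distance

We call $\mu$ a *$(\sigma,P)$-mixture* if $\mu=\rho*\mathcal N(0,\sigma^2\mathrm{Id})$ with $\sigma>0$, where
$$\mathrm{Var}_\rho(\varphi)\le P\sigma^2\int|\nabla\varphi|^2\,\mathrm d\rho\quad\text{for all smooth Lipschitz }\varphi .$$
The standard Gaussian is a $(1,0)$-mixture. Every nondegenerate Gaussian qualifies, with $1+P$ equal to the condition number of its covariance. So does the Gaussian smoothing of a log-concave $\rho$ with covariance at most $\kappa\sigma^2\mathrm{Id}$, with $P\lesssim\kappa\log(d+1)$ (Klartag, 2023). A Gaussian mixture model with covariances $2\sigma^2\mathrm{Id}$ and means in a ball of radius $r\sigma$ has $P\le e^{4r^2}$ (Bardet et al., 2018).

**Theorem 3.1.** *Let $\mu$ be a $(\sigma,P)$-mixture on $\mathbb R^d$, let $\varepsilon>0$, and let $(x,y)$ be an $\varepsilon$-isometric plan in $\mathbb R^d$ with $x\sim\mu$. Then there is $\Phi\in\mathrm{Iso}(\mathbb R^d)$ with*
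$$\|y-\Phi(x)\|\le C(1+P)\,\varepsilon\sqrt{\ell(\varepsilon/\sigma)}.$$
*Consequently, for every $\nu$ on $\mathbb R^d$ and $S:=\mathrm{SGW}(\mu,\nu)$,*
$$S\le\mathrm{EW}(\mu,\nu)\le C(1+P)\,S\sqrt{\ell(S/\sigma)}\le C(1+P)\sqrt{\log(d+2)}\;S. \tag{2}$$

Distances between typical points of a mixture component have order $\sigma\sqrt d$. In this unit, (2) is free of the dimension: for $\delta:=S/(\sigma\sqrt d)$,
$$\frac{\mathrm{EW}(\mu,\nu)}{\sigma\sqrt d}\le C(1+P)\,\delta\sqrt{\log(2+\delta^{-2})}.$$
Neither logarithm can be improved.

**Theorem 3.2.** *For all $d\ge1$ and $0<\varepsilon\le\sqrt d$,*
$$\sup\{\mathrm{EW}(\gamma,\nu):\mathrm{SGW}(\gamma,\nu)\le\varepsilon\}\asymp\varepsilon\sqrt{\ell(\varepsilon)}.$$

The same factor appears for a curved reference space.

**Theorem 3.3.** *Let $Z=\mathbb S^{d-1}$, $d\ge2$, with uniform measure $\upsilon$. For every $\nu\ne\upsilon$ on $Z$ and $S:=\mathrm{SGW}(\upsilon,\nu)$,*
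$$\mathrm{EW}(\upsilon,\nu)\le C\,S\sqrt{\log\big(2+\min\{d,S^{-2}\}\big)}.$$
*Moreover, $\sup_{\nu\neq\upsilon}\mathrm{EW}(\upsilon,\nu)/\mathrm{SGW}(\upsilon,\nu)\asymp\sqrt{\log d}$.*

Since $\upsilon$ is invariant, $\mathrm{EW}(\upsilon,\nu)=\mathrm W(\upsilon,\nu)$. A single convex OT problem thus determines Sturm's distance to the round sphere up to $\sqrt{\log d}$.

Theorem 3.1 fails if $\mu$ misses even one dimension of $Z$, or if SGW is replaced by GW.

**Proposition 3.4.** *Let $Z=\mathbb R^d$, $d\ge2$.*

*(a) If $\mu$ is the standard Gaussian on a hyperplane, then $\mathrm{EW}(\mu,\nu)/\mathrm{SGW}(\mu,\nu)$ is unbounded in $\nu$.*

*(b) For even $d$, there is a Gaussian $\nu$ with $\mathrm{GW}(\gamma,\nu)\le1$ and $\mathrm{EW}(\gamma,\nu)\ge\sqrt d/5$.*

This has a consequence for the functional of Beier et al. (2025). For inputs $\xi_1,\xi_2$ and $Z=\mathbb R^d$, it reads
$$\mathrm{EW}_\lambda^2=\inf_{\mu_1,\mu_2}\Big\{\mathrm W^2(\mu_1,\mu_2)+\lambda\sum_{i=1}^2\mathrm{GW}^2(\xi_i,\mu_i)\Big\}.$$
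In example (b), $\mathrm{EW}_\lambda^2\le\lambda$, so $\lambda\gtrsim d$ is needed to recover a fixed fraction of EW. Now let $\mathrm{EW}^{\mathrm S}_\lambda$ be the same functional with SGW as the penalty, and let both inputs be $(\sigma,P)$-mixtures. The triangle inequality for EW, (2) and Cauchy–Schwarz give
$$\mathrm{EW}^{\mathrm S}_\lambda\le \mathrm{EW}\le\Big(1+\frac{C(1+P)^2\log(d+2)}\lambda\Big)^{1/2}\,\mathrm{EW}^{\mathrm S}_\lambda .$$
With this penalty, $\lambda$ of order $\log d$ suffices.

## 4. Gaussian Shifts

Condition (1) can be integrated against any coupling of two Gaussian vectors. To detect a displacement field $u$, we need couplings that move points a short way in the direction of $u$. This section shows that there are enough of them.

We write $H$ for Shannon entropy in nats. Probability spaces are enlarged by gluing whenever needed.

**Lemma 4.1.** *Let $\xi$ take values in a Euclidean space with standard Gaussian measure $\gamma'$. Suppose that the law of $(m,\xi)$ is at most $e^k\,\rho\otimes\gamma'$ for a probability measure $\rho$, and that $\omega$ is finitely valued with $H(\omega)\le k$. Then there is $\tilde\xi\sim\gamma'$, independent of $(m,\omega)$, with $\|\xi-\tilde\xi\|\le2\sqrt k$.*

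A random vector $\beta$ in $\mathbb R^d$ is a *$k$-shift* if it is finitely valued, $H(\beta)\le k$, and it has the law of $g'-g$ for some possibly dependent $g,g'\sim\gamma$. Applying Lemma 4.1 to $g$ and $g'$ shows that, for every finitely valued $\omega$,
$$\|\mathbb E[\beta\mid\omega]\|\le4\sqrt{H(\omega)},\qquad\text{in particular}\quad\|\beta\|\le4\sqrt k. \tag{3}$$
A $k$-shift can also be anchored near any $x$ whose law is at most $e^k\gamma$. By Lemma 4.1, the conditional laws of $x$ and of $g$ given $\beta$ are within mean-square Wasserstein distance $2\sqrt k$ of $\gamma$. Coupling them optimally given $\beta$, we obtain
$$\beta=g'-g,\qquad g,g'\sim\gamma,\qquad\|x-g\|\le4\sqrt k. \tag{4}$$

For a square-integrable random vector $u$ in $\mathbb R^d$, define
$$w_u(k):=\frac1{\sqrt k}\sup_\beta\mathbb E\langle u,\beta\rangle,\qquad q_u(k):=\sup_\omega\|\mathbb E[u\mid\omega]\|.$$
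Here $\beta$ ranges over all $k$-shifts, arbitrarily coupled with $u$, and $\omega$ over all finitely valued functions of $u$ with $H(\omega)\le k$.

**Proposition 4.2.** *Let $K\ge100$ and $k_j:=2^jK$. There is an integer $J\lesssim\log(2+d/K)$ such that every $u$ satisfies*
$$\sum_{j\ge1}w_u(k_j)^2\lesssim\|u\|^2\lesssim q_u(K)^2+\sum_{j=1}^Jw_u(k_j)^2 .$$

The number $J$ of entropy levels is the source of the logarithm in Theorem 3.1.

## 5. Rigidity of Nearly Isometric Maps

As in Friesecke et al. (2002), we begin with a Lipschitz replacement.

**Lemma 5.1.** *Let $(x,y)$ be an $\varepsilon$-isometric plan in $\mathbb R^d$, $\varepsilon>0$. There are a 2-Lipschitz map $T\colon\mathbb R^d\to\mathbb R^d$ and a Borel function $F\colon\mathbb R^d\to[0,\infty]$ with $\|y-Tx\|+\|F(x)\|\lesssim\varepsilon$ and*
$$\big||Tz-Tz'|-|z-z'|\big|\le F(z)+F(z')\quad\text{for all }z,z'. \tag{5}$$

We call $T$ *$\varepsilon$-admissible* if it is 2-Lipschitz and satisfies (5) with $\|F\|\le\varepsilon$. For such a map, put
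$$v:=T-\mathrm{Id},\qquad R:=\|v\|,\qquad L:=\int\nabla T\,\mathrm d\gamma .$$
For $0<t\le1$, we split $x\sim\gamma$ as $x=m_t+\sqrt t\,\xi$, with independent $m_t\sim\mathcal N(0,(1-t)\mathrm{Id})$ and $\xi\sim\gamma$. We set $T_t(m):=\mathbb E\,T(m+\sqrt t\,\xi)$.

The goal is $R^2\lesssim\varepsilon^2\ell(\varepsilon)$ after composing $T$ with a rigid motion. The first estimate controls the fine scales of $v$.

**Proposition 5.2.** *If $T$ is $\varepsilon$-admissible and $0<t\le1$, then*
$$\|v(x)-\mathbb E[v(x)\mid m_t]\|^2\lesssim\varepsilon^2\ell(\varepsilon)+tR^2 .$$

The second shows that the mean derivative is nearly orthogonal. Its error is linear in $R$, so no smallness assumption will be needed.

**Proposition 5.3.** *If $T$ is $\varepsilon$-admissible, then*
$$|L^{\mathsf T}L-\mathrm{Id}|^2\lesssim\varepsilon^2\ell(\varepsilon)+\varepsilon R .$$

The third is a dimension-free nonlinear Korn inequality along the heat flow. It quantifies the classical proof of Liouville's theorem by Christoffel symbols.

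**Proposition 5.4.** *Let $T\colon\mathbb R^d\to\mathbb R^d$ be 2-Lipschitz, and suppose that*
$$\|\nabla T_s(m_s)^{\mathsf T}\nabla T_s(m_s)-\mathrm{Id}\|^2\le\Theta/s\quad\text{for all }s\in[t,1].$$
*Then $\|\nabla T_t(m_t)-L\|^2\lesssim\Theta/t$.*

Together, these estimates give $R^2\lesssim tR^2+(\varepsilon^2\ell(\varepsilon)+\varepsilon R)/t$. A small universal $t$ then closes the argument.

## 6. Conclusion

Fixing the reference space costs a factor of order $\sqrt{\log d}$ when one measure is a standard Gaussian or is uniform on a sphere. For Gaussian mixtures with bounded Poincaré constant, it costs at most that much. In the Euclidean setting, every good intrinsic alignment is already close to a Procrustes alignment.

We do not claim that the dependence on $P$ is optimal. The proof uses Gaussian components in an essential way. It remains open whether a polylogarithmic bound holds for all isotropic log-concave measures without smoothing, or for the flat torus as reference space.

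## A. Proofs

We prove the auxiliary statements first and the results of Section 3 last.

### Proof of Proposition 2.1

Given embeddings into a common space and a plan there, let $f(x,y)$ be the distance between $I_1x$ and $I_2y$. Then (1) follows from the triangle inequality.

Conversely, assume (1) and let $\eta>0$. For $p\in\operatorname{supp}\mu$ and $q\in\operatorname{supp}\nu$, define the cross distance
$$\inf_{(x,y)\in\Gamma}\{d_Z(p,x)+f(x,y)+\eta+d_Z(y,q)\}.$$
By (1), this extends the two metrics to a metric on the disjoint union. In it, the Wasserstein distance is at most $\varepsilon+\eta$. ∎

### Proof of Lemma 4.1

Write $I(\cdot\,;\cdot)$ for mutual information. By the chain rule,
$$\mathbb E\,\mathrm{KL}(\mathrm{law}(\xi\mid m,\omega),\gamma')=\mathbb E\,\mathrm{KL}(\mathrm{law}(\xi\mid m),\gamma')+I(\xi;\omega\mid m)\le2k.$$
Talagrand's inequality states that $\mathrm W^2(p,\gamma')\le2\,\mathrm{KL}(p,\gamma')$ for every probability measure $p$. Given $(m,\omega)$, couple $\xi$ with $\tilde\xi\sim\gamma'$ by a measurably chosen optimal plan. ∎

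### Proof of Proposition 4.2

**1. First inequality.** Realize arbitrary $k_j$-shifts $\beta_j$, each coupled with $u$, on one probability space. For $i\le j$, (3) gives
$$|\mathbb E\langle\beta_i,\beta_j\rangle|\le\|\beta_i\|\,\|\mathbb E[\beta_j\mid\beta_i]\|\le16k_i .$$
The Gram matrix of the vectors $\beta_j/\sqrt{k_j}$ thus has entries at most $16\cdot2^{-|i-j|/2}$ in absolute value, and so has bounded operator norm. Hence $\sum_j(\mathbb E\langle u,\beta_j\rangle)^2/k_j\lesssim\|u\|^2$.

**2. A chain of quantizers.** Assume $\|u\|>0$, and let $J\ge2$ be minimal with $k_{J-1}\ge4d$. Round $u$ to the cubic lattice of mesh $\|u\|/(2\sqrt d)$. The error is at most $\|u\|/4$, and the integer coordinates $n$ satisfy $\mathbb E|n|_1\le\frac52d$. Comparison with the law proportional to $e^{-|n|_1}$ gives $H(n)\le4d$. Merging all but finitely many values yields a function $\omega_{J-1}$ of $u$ with
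$$H(\omega_{J-1})\le k_{J-1},\qquad\|u-\mathbb E[u\mid\omega_{J-1}]\|\le\|u\|/2 .$$

Write $u_j:=\mathbb E[u\mid\omega_j]$ and $\delta_j:=\|u_j-u_{j-1}\|$. For $j=J-1,\dots,-3$, choose $\omega_{j-1}$ to minimize $\delta_j$ among the functions of $\omega_j$ with entropy at most $k_{j-1}$. The increments $u_j-u_{j-1}$ are orthogonal.

Call $j\in\{1,\dots,J-1\}$ *regular* if $8\delta_j^2>\sum_{i=j-4}^{j-1}\delta_i^2$. The other indices contribute at most $\frac12\sum_i\delta_i^2\le\frac12\|u_{J-1}\|^2$ to $\sum_{j\ge1}\delta_j^2$. Therefore
$$\|u\|^2\lesssim\|u_{J-1}\|^2\le2q_u(K)^2+2\sum_{j\text{ regular}}\delta_j^2 .$$
It remains to show that $\delta_j\lesssim w_u(k_{j+1})$ for regular $j$.

**3. A Gaussian channel.** Fix a regular $j$. Set $s:=k_j/(144\delta_j^2)$ and $Y:=\sqrt s\,u_j+g$, with an independent $g\sim\gamma$. Let $D:=\|u_j-\mathbb E[u_j\mid Y]\|^2$. Comparing the law of $Y$ given $\omega_j$ with $\mathcal N(\sqrt s\,u_{j-5},\mathrm{Id})$ gives
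$$I(\omega_j;Y)\le H(\omega_{j-5})+\frac s2\|u_j-u_{j-5}\|^2\le\frac{k_j}{32}+\frac{9s\delta_j^2}2=\frac{k_j}{16}.$$

We use Theorem 1 of Li & El Gamal (2018). For variables $X,Y$ in Polish spaces with finite mutual information $I$, one can realize $Y=\phi(X,\zeta)$ with $\zeta$ independent of $X$ and $H(Y\mid\zeta)\le I+\log_2(I+1)+4$, all measured in bits. In nats, this implies $H(Y\mid\zeta)\le2I+4$.

For $X=\omega_j$, the functions $\phi(\omega_j,\zeta)$ of $\omega_j$ have entropy at most $k_j/8+4\le k_j/6$ on average over $\zeta$. On average, they also predict $u_j$ with mean-square error at most $D$. By Markov's inequality, some value of $\zeta$ gives entropy at most $k_j/2$ and error at most $2D$. The minimality of $\delta_j$ yields $\delta_j^2\le2D$.

**4. The shift.** Draw $\omega_j'$ from the conditional law of $\omega_j$ given $Y$, using fresh randomness. Let $u_j'$ be the corresponding value of $u_j$. Then $g':=Y-\sqrt s\,u_j'$ has law $\gamma$, and $\beta:=g'-g=\sqrt s\,(u_j-u_j')$ is a function of $(\omega_j,\omega_j')$. Hence $\beta$ is a $k_{j+1}$-shift, and
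$$\mathbb E\langle u,\beta\rangle=\sqrt s\,\mathbb E\langle u_j,u_j-u_j'\rangle=\sqrt s\,D\ge\frac{\sqrt{k_j}\,\delta_j}{24}.$$
This proves the claim. ∎

### Proof of Lemma 5.1

Replace $f$ by $f+\varepsilon$, and abbreviate $f=f(x,y)$, $f'=f(x',y')$. We select pairs from $\Gamma$ in stages $i=0,1,\dots$ At stage $i$, add a maximal family of pairs with $2^i\varepsilon\le f<2^{i+1}\varepsilon$, subject to $|x-x'|\ge f+f'$ for all distinct selected pairs. By (1), the map $x\mapsto y$ is 2-Lipschitz on the selected pairs. Kirszbraun's theorem extends it to a 2-Lipschitz map $T$ on $\mathbb R^d$.

By maximality, each $(x,y)\in\Gamma$ has a selected pair $(x',y')$ with $f'\le2f$ and $|x-x'|\le f+f'$. Thus
$$|y-Tx|\le3|x-x'|+f+f'\le12f .$$
On $\Gamma$, the distortion of $T$ is therefore at most $13(f+f')$. Averaging over $y$ and $y'$ gives (5) with $F(x):=13\,\mathbb E[f\mid x]$, where we set $F:=\infty$ on the exceptional null set. ∎

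### Two Basic Inequalities

For admissible $T$, (5) and the Lipschitz bound imply
$$\big||Tz-Tz'|^2-|z-z'|^2\big|\le3\big(F(z)+F(z')\big)|z-z'|. \tag{6}$$
For any four points, we have
$$\langle Tx-T\tilde x,Tz'-Tz\rangle-\langle x-\tilde x,z'-z\rangle=\langle v(x)-v(\tilde x),z'-z\rangle+\langle Tx-T\tilde x,v(z')-v(z)\rangle .$$
By polarization, the left side is a signed sum of four differences of squared distances as in (6). So if $x,\tilde x,z,z'$ are random points with pairwise $L^2$ distances at most $r$, then
$$\big|\mathbb E\langle v(x)-v(\tilde x),z'-z\rangle+\mathbb E\langle Tx-T\tilde x,v(z')-v(z)\rangle\big|\lesssim r\max_{p\in\{x,\tilde x,z,z'\}}\|F(p)\|. \tag{7}$$

### Proof of Proposition 5.2

Write $m=m_t$ and $u=u(m,\xi):=v(x)-\mathbb E[v(x)\mid m]$.

**1. Splitting by size.** Order the probability space by $|u|$. This gives a partition into events $S_1,S_2,\dots$ with $\mathbb P(S_n)=2^{-n}$, and numbers $\lambda_n$ with $|u|\le\lambda_n$ on $S_n$ and $|u|\ge\lambda_n$ on $S_{n+1}$. In particular,
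$$\sum_n2^{-n}\lambda_n^2\le2\|u\|^2 .$$
An index $n$ on $\mathbb P$, $\mathbb E$ or $\|\cdot\|$ means conditioning on $S_n$. Under $\mathbb P_n$, the law of $(m,\xi)$ is at most $2^n$ times its original law.

Below, $\tilde\xi$ always denotes a standard Gaussian that is independent of $m$ under $\mathbb P_n$. We put $\tilde x:=m+\sqrt t\,\tilde\xi$ and $\tilde u:=u(m,\tilde\xi)$. The laws of $\tilde x$ and $\tilde u$ do not depend on the choice of $\tilde\xi$. Averaged over $n$ with weights $2^{-n}$, they are the original laws of $x$ and $u$. Define
$$\varepsilon_n^2:=\varepsilon^2+\|F(x)\|_n^2+\|F(\tilde x)\|_n^2,\qquad\text{so that}\quad\sum_n2^{-n}\varepsilon_n^2\le3\varepsilon^2 .$$

We apply Proposition 4.2 under $\mathbb P_n$ with $K:=100(n+\varepsilon_n^2)$, so that $J\lesssim\ell(\varepsilon)$. If $H(\omega)\le k$ and $k\ge K$, Lemma 4.1 provides $\tilde\xi$ independent of $(m,\omega)$. Since $u-\tilde u=v(x)-v(\tilde x)$ and $\mathbb E_n[\tilde u\mid\omega]=0$, this choice satisfies
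$$\|x-\tilde x\|_n\le2\sqrt{tk},\qquad\mathbb E_n[v(x)-v(\tilde x)\mid\omega]=\mathbb E_n[u\mid\omega]. \tag{8}$$

**2. The coarse term.** Let $q_n$ denote $q_u(K)$ under $\mathbb P_n$. We may assume $\lambda_n>0$. Take $\omega$ with $H(\omega)\le K$, put $\hat u:=\mathbb E_n[u\mid\omega]$, and choose $\tilde x$ as in (8).

If $n\le\varepsilon_n^2$, then $\|\hat u\|_n\le6\sqrt{tK}\lesssim\varepsilon_n$, because $v$ is 3-Lipschitz.

Otherwise $K\le200n$. Put $b:=\sqrt n\,\hat u/\lambda_n$, so that $|b|\le\sqrt n$. Given $\omega$, let $g$ have the law $\gamma$ conditioned on $\langle g,b\rangle\le0$. This law has relative entropy at most $\log2$. As in (4), we can therefore couple $g$ with $x$ so that $\|x-g\|_n\lesssim\sqrt n$. Both $g$ and $g+b$ have density at most $2e^{n/2}$ with respect to $\gamma$. Now (7) with $z=g$ and $z'=g+b$ gives
$$\frac{\sqrt n}{\lambda_n}\|\hat u\|_n^2\lesssim\sqrt n\,(\varepsilon_n+e^{n/4}\varepsilon)+\sqrt{tn}\,e^{n/4}R .$$

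In both cases, $q_n^2\lesssim\varepsilon_n^2+\lambda_n\big(\varepsilon_n+e^{n/4}(\varepsilon+\sqrt tR)\big)$. Since $\sqrt e<2$, Cauchy–Schwarz yields
$$\sum_n2^{-n}q_n^2\lesssim\varepsilon^2+\|u\|(\varepsilon+\sqrt tR). \tag{9}$$

**3. Smoothing by lower levels.** Fix $n$ and work under $\mathbb P_n$. For $1\le j\le J$, choose a $k_j$-shift $\beta_j$, coupled with $(m,\xi)$, such that
$$\mathbb E_n\langle u,\beta_j\rangle\ge\tfrac12\sqrt{k_j}\,w_u(k_j).$$
Anchor it at $x$ as in (4), so that $\beta_j=g_j'-g_j$. Using these points directly in (7) would cost $tR^2$ at every level. We avoid this loss by a telescoping argument, as for alternating projections.

Let $Q_j\varphi(z):=\mathbb E_n[\varphi(g_j')\mid g_j=z]$, and set
$$N_j:=\tfrac12\mathrm{Id}+\tfrac14(Q_j+Q_j^*).$$
This is a self-adjoint Markov operator on $L^2(\gamma)$ with $0\preceq N_j\preceq\mathrm{Id}$. Started from $\gamma$, one step of $N_j$ has an increment distributed as $0$, $\beta_j$ or $-\beta_j$, with probabilities $\frac12,\frac14,\frac14$. Its entropy is at most $\log3+k_j/2\le k_j$. So this increment is again a $k_j$-shift.

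Fix an integer $h\ge1$; the implicit constants below do not depend on it. Define $v_j:=v$ for $j\le h$ and $v_{j+h}:=N_jv_j$. Since $\mathrm{Id}-N_j\preceq\mathrm{Id}-N_j^2$,
$$a_j^2:=\|v_j(g_j')-v_j(g_j)\|_n^2=4\langle v_j,(\mathrm{Id}-N_j)v_j\rangle_{L^2(\gamma)}\le4\big(\|v_j\|^2-\|v_{j+h}\|^2\big).$$
Hence
$$\sum_{j=1}^Ja_j^2\le4hR^2. \tag{10}$$

**4. Testing level $j$.** Choose $\tilde x$ as in (8) for $\omega=\beta_j$ and $k=k_j$. Then, with fresh randomness, run two Markov chains from $g_j$ and from $g_j'$. Each takes one step of $N_{j-h}$, then one of $N_{j-2h}$, and so on while the index is positive. Call the endpoints $z$ and $z'$.

Both endpoints have law $\gamma$. By (3) and (4), the points $x,\tilde x,z,z'$ are within $L^2$ distance $O(\sqrt{k_j})$ of each other. Averaging over the chains turns $v(z')-v(z)$ into $v_j(g_j')-v_j(g_j)$, so
$$|\mathbb E_n\langle Tx-T\tilde x,v(z')-v(z)\rangle|\le4\sqrt{tk_j}\,a_j .$$
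The difference $z'-z$ is $\beta_j$ plus a signed sum of the chain increments. By (8), $\mathbb E_n\langle u-\tilde u,\beta_j\rangle=\mathbb E_n\langle u,\beta_j\rangle$. An increment of level $i$ is a $k_i$-shift, so its pairing with $u-\tilde u$ is at most $\sqrt{k_i}\,(w_u(k_i)+w_{\tilde u}(k_i))$ in absolute value. Thus (7) gives
$$w_u(k_j)\lesssim\varepsilon_n+\sqrt t\,a_j+\sum_{p\ge1,\ ph<j}2^{-ph/2}\big(w_u(k_{j-ph})+w_{\tilde u}(k_{j-ph})\big).$$
By Minkowski's inequality, (10) and the first inequality of Proposition 4.2,
$$\sum_{j=1}^Jw_u(k_j)^2\lesssim\varepsilon_n^2\ell(\varepsilon)+htR^2+2^{-h}\big(\|u\|_n^2+\|\tilde u\|_n^2\big).$$

**5. Conclusion.** Insert this into the second inequality of Proposition 4.2, average over $n$, and use (9):
$$\|u\|^2\lesssim\varepsilon^2\ell(\varepsilon)+htR^2+\|u\|(\varepsilon+\sqrt tR)+2^{-h}\|u\|^2 .$$
For a large universal $h$, the last term is absorbed on the left. Young's inequality finishes the proof. ∎

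### Proof of Proposition 5.3

Let $V\subset\mathbb R^d$ be a subspace of dimension $n\ge\max\{1,\varepsilon^2\}$, with orthogonal projection $\Pi_V$. Let $\tau,\tilde\tau\in V$ and $y\in V^\perp$ be independent standard Gaussians. Put
$$b(y):=v(\tau+y)-v(\tilde\tau+y),\qquad u:=b(y)-\mathbb E[b(y)\mid\tau,\tilde\tau].$$

**1. Increments along $V$ hardly depend on $y$.** We apply Proposition 4.2 with $K:=100n+(nR^2/\varepsilon)^{2/3}$, so that $J\lesssim\ell(\varepsilon)$. If $y'$ is a standard Gaussian in $V^\perp$ that is independent of $(\tau,\tilde\tau,\omega)$, then
$$\mathbb E[u\mid\omega]=\mathbb E[b(y)-b(y')\mid\omega]. \tag{11}$$

First let $H(\omega)\le K$. Lemma 4.1 gives such a $y'$ with $\|y-y'\|\le2\sqrt K$. Let $p_1,\dots,p_4$ be the points $\tau+y,\ \tilde\tau+y,\ \tau+y',\ \tilde\tau+y'$, and let $(e_i)=(1,-1,-1,1)$. Each $p_i$ has law $\gamma$. Since $\sum e_i=0$ and $\sum e_ip_i=0$,
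$$|b(y)-b(y')|^2=\Big|\sum_ie_iTp_i\Big|^2=-\sum_{i<j}e_ie_j\big(|Tp_i-Tp_j|^2-|p_i-p_j|^2\big).$$
By (6) and (11), we get $q_u(K)^2\lesssim\varepsilon\sqrt K$.

Next let $\beta$ be a $k$-shift with $k\ge K$. Use (11) with $\omega=\beta$ and with $y'$ independent of everything. Anchoring $\beta$ at $\tau+y$ and applying (7) gives $|\mathbb E\langle b(y),\beta\rangle|\lesssim\varepsilon\sqrt k+\sqrt n\,R$. Anchoring at $\tau+y'$ gives the same bound for $b(y')$. Hence $w_u(k)\lesssim\varepsilon+R\sqrt{n/k}$, and
$$\|u\|^2\lesssim\varepsilon\sqrt K+\varepsilon^2\ell(\varepsilon)+\frac{nR^2}K\lesssim\varepsilon\sqrt n+(\varepsilon R)^{2/3}n^{1/3}+\varepsilon^2\ell(\varepsilon). \tag{12}$$

**2. A trace bound.** Let $c_j$ be the squared norm of the part of $T$ that has Hermite degree $j$ in $\tau$. For $r\in\{0,\frac12\}$, put $\tau_r:=r\tau+\sqrt{1-r^2}\,\tilde\tau$. By (6),
$$\sum_{j\ge1}(1-r^j)c_j=\tfrac12\|T(\tau+y)-T(\tau_r+y)\|^2=(1-r)n+O(\varepsilon\sqrt n).$$
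Subtracting the identity for $r=0$ from twice the one for $r=\frac12$ gives $\sum_{j\ge2}c_j\lesssim\varepsilon\sqrt n$.

For $r=0$, the middle expression equals $\frac12\|u\|^2+\mathrm{Var}(\mathbb E[T\mid\tau])$. The linear Hermite part of $\mathbb E[T\mid\tau]$ is $L\tau$. So this variance equals $|L\Pi_V|^2$ up to an error of at most $\sum_{j\ge2}c_j$. With (12), we obtain
$$\big|\operatorname{tr}\big(\Pi_V(L^{\mathsf T}L-\mathrm{Id})\big)\big|\lesssim\varepsilon\sqrt n+(\varepsilon R)^{2/3}n^{1/3}+\varepsilon^2\ell(\varepsilon).$$

**3. Eigenvalues.** Let $\alpha_1\ge\alpha_2\ge\dots$ be the positive eigenvalues of $L^{\mathsf T}L-\mathrm{Id}$, or those of its negative. They are at most 3. Taking for $V$ the span of the first $n$ eigenvectors gives
$$\alpha_n\lesssim\min\Big\{1,\ \frac\varepsilon{\sqrt n}+\Big(\frac{\varepsilon R}n\Big)^{2/3}+\frac{\varepsilon^2\ell(\varepsilon)}n\Big\}.$$
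For $n<\varepsilon^2$, this holds trivially. We have $\sum_{n\le d}\min\{1,\varepsilon^2/n\}\lesssim\varepsilon^2\ell(\varepsilon)$, and $\sum_n\min\{1,(a/n)^p\}\lesssim a$ for $a\geq0$ and $p\in\{\frac43,2\}$. Summing the squares of the $\alpha_n$ proves the claim. ∎

### Proof of Proposition 5.4

Write $A:=\nabla T_s$, $B:=\nabla^2T_s$ and $G:=A^{\mathsf T}A-\mathrm{Id}$, all evaluated at $m_s$. For $s\ge t$, these functions and their derivatives are bounded. Put
$$D:=\sum_c\partial_cA^{\mathsf T}\partial_cA,\qquad D':=\sum_c\partial_cA\,\partial_cA^{\mathsf T}.$$
Both matrices are positive semidefinite with trace $|B|^2$. We have $\partial_cA(m)=s^{-1/2}\,\mathbb E[\xi_c\nabla T(m+\sqrt s\,\xi)]$, and $\nabla T$ has operator norm at most 2. Bessel's inequality therefore gives $D,D'\preceq\frac4s\mathrm{Id}$, and hence $|D|,|D'|\le2|B|/\sqrt s$.

The map $T_s$ solves $\partial_sT_s=\frac12\Delta T_s$, and $\frac{\mathrm d}{\mathrm ds}\mathbb E\varphi(s,m_s)=\mathbb E(\partial_s-\frac12\Delta)\varphi$. Consequently,
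$$\frac{\mathrm d}{\mathrm ds}\mathbb E|A|^2=-\mathbb E|B|^2,\qquad\frac{\mathrm d}{\mathrm ds}\mathbb E|G|^2=-\mathbb E|\nabla G|^2-2\,\mathbb E\operatorname{tr}(GD). \tag{13}$$

The identity
$$2\langle\partial_a\partial_bT_s,\partial_cT_s\rangle=\partial_aG_{bc}+\partial_bG_{ac}-\partial_cG_{ab}$$
gives $\operatorname{tr}(AA^{\mathsf T}D')\le\frac94|\nabla G|^2$. Since $A$ is square, $|AA^{\mathsf T}-\mathrm{Id}|=|G|$. Thus
$$|B|^2=\operatorname{tr}D'\le\tfrac94|\nabla G|^2+\frac2{\sqrt s}|G||B|.$$
Inserting (13) gives $\mathbb E|B|^2\le-\frac94\frac{\mathrm d}{\mathrm ds}\mathbb E|G|^2+\frac{11}{\sqrt s}\mathbb E|G||B|$. By Young's inequality,
$$\mathbb E|B|^2\le-\frac92\frac{\mathrm d}{\mathrm ds}\mathbb E|G|^2+\frac{121}s\,\mathbb E|G|^2 .$$
Finally, $\mathbb E\nabla T_t(m_t)=L=\nabla T_1(0)$. So the first identity in (13) yields
$$\|\nabla T_t(m_t)-L\|^2=\int_t^1\mathbb E|B|^2\,\mathrm ds\le\frac{126\,\Theta}t .$$
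∎

### Proof of Theorem 3.1

**1. Admissible maps.** We first show that every $\varepsilon$-admissible $T$ satisfies
$$\inf_{\Phi\in\mathrm{Iso}(\mathbb R^d)}\|T-\Phi\|^2\lesssim\varepsilon^2\ell(\varepsilon). \tag{14}$$
After composing with an isometry, we may assume that $\int T\,\mathrm d\gamma=0$ and that $L$ is symmetric and positive semidefinite.

For $s\in(0,1]$ and almost every value $m$ of $m_s$, consider the map $\xi\mapsto(T(m+\sqrt s\,\xi)-m)/\sqrt s$. Its mean derivative is $\nabla T_s(m)$. It is $\varepsilon_m$-admissible and has distance $R_m$ from the identity, where
$$\varepsilon_m^2:=\frac{\varepsilon^2+\mathbb E[F(x)^2\mid m_s=m]}s\ge\varepsilon^2,\qquad R_m^2=\frac{\mathbb E[|v(x)|^2\mid m_s=m]}s .$$
Apply Proposition 5.3 to this map, use that $\ell$ is decreasing, and average over $m$. This verifies the hypothesis of Proposition 5.4 with $\Theta=C(\varepsilon^2\ell(\varepsilon)+\varepsilon R)$. For $s=1$, it also gives $|L-\mathrm{Id}|^2\le|L^2-\mathrm{Id}|^2\le\Theta$.

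The vector $\mathbb E[v(x)\mid m_t]=T_t(m_t)-m_t$ is centered. By the Gaussian Poincaré inequality and Proposition 5.4,
$$\|\mathbb E[v(x)\mid m_t]\|^2\le\|\nabla T_t(m_t)-\mathrm{Id}\|^2\lesssim\Theta/t .$$
Adding Proposition 5.2, we obtain
$$R^2\le CtR^2+\frac Ct\big(\varepsilon^2\ell(\varepsilon)+\varepsilon R\big).$$
Here $R$ is finite because $T$ is Lipschitz. A small universal $t$ gives (14).

**2. Mixtures.** By scaling, assume $\sigma=1$. Take $T$ and $F$ from Lemma 5.1, and write $x=m+\xi$ with independent $m\sim\rho$ and $\xi\sim\gamma$. For almost every $m$, the map $\xi\mapsto T(m+\xi)$ is admissible with parameter $(\varepsilon^2+\mathbb E[F(x)^2\mid m])^{1/2}$.

Put $A(m):=\nabla T_1(m)$ and $\eta^2:=\varepsilon^2\ell(\varepsilon)$. Apply (14), separate the Hermite degrees in $\xi$, and average over $m$:
$$\|\operatorname{dist}(A(m),\mathrm O(d))\|^2+\|T(x)-T_1(m)-A(m)\xi\|^2\lesssim\eta^2 .$$
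The part of Hermite degree two has squared norm $\frac12|\nabla A(m)|^2$, so also $\|\nabla A(m)\|\lesssim\eta$.

The Poincaré inequality for $\rho$ gives $\|A(m)-\mathbb EA(m)\|^2\lesssim P\eta^2$. Hence some $U\in\mathrm O(d)$ satisfies $\|A(m)-U\|^2\lesssim(1+P)\eta^2$. A second application gives $\mathrm{Var}(T_1(m)-Um)\lesssim P(1+P)\eta^2$. Now write
$$T(x)-Ux=\big[T(x)-T_1(m)-A(m)\xi\big]+(A(m)-U)\xi+\big[T_1(m)-Um\big].$$
This vector is within $C(1+P)\eta$ of a constant in $L^2$. Together with $\|y-Tx\|\lesssim\varepsilon$, this proves the first assertion. Proposition 2.1 and the limit $\varepsilon\downarrow S$ give (2). ∎

### Proof of Theorem 3.2

The upper bound follows from Theorem 3.1 and Proposition 2.1. For the lower bound, let
$$M:=\operatorname{diag}\big(\min\{1,\varepsilon/\sqrt i\}\big)_{i=1}^d,\qquad A:=\mathrm{Id}+M,\qquad\nu:=A_\sharp\gamma .$$
Isometries map $\gamma$ to its translates, and $A$ is the gradient of a convex function. Therefore
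$$\mathrm{EW}(\gamma,\nu)=\mathrm W(\gamma,\nu)=|M|\gtrsim\varepsilon\sqrt{\ell(\varepsilon)}.$$

Define $\psi(x)^2:=\max_{k\le d}\frac1k\sum_{i\le k}x_i^2$. Under $\gamma$, these averages form a backward martingale, so Doob's inequality gives $\|\psi\|\lesssim1$. Let $z=x-x'$ and $a=\psi(x)+\psi(x')$. Splitting the coordinates into dyadic blocks, we find
$$\sum_i\frac{z_i^2}{\sqrt i}\lesssim\sum_{k=1,2,4,\dots}\frac{\min\{ka^2,|z|^2\}}{\sqrt k}\lesssim a|z| .$$
Consequently,
$$0\le|Az|-|z|\le\frac{3\langle Mz,z\rangle}{2|z|}\lesssim\varepsilon\big(\psi(x)+\psi(x')\big). \tag{15}$$
By Proposition 2.1, $\mathrm{SGW}(\gamma,\nu)\le C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

### Proof of Theorem 3.3

**1. Upper bound.** Let $(\theta,\varphi)$ be an $\varepsilon$-isometric plan on the sphere with $\theta\sim\upsilon$. The chordal distance is a 1-Lipschitz function of the geodesic distance, so (1) also holds for chordal distances. Let $r$ be independent of the plan and distributed as $|g|$, $g\sim\gamma$. Then $r\theta\sim\gamma$.

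Two points with radii $r,r'$, whose directions have chordal distance $c\le2$, are at distance $\sqrt{(r-r')^2+rr'c^2}\ge c(r+r')/2$. The derivative of this distance in $c$ is therefore at most $2\min\{r,r'\}$. Hence $(r\theta,r\varphi)$ satisfies (1) with the function $2rf$, and is a $2\sqrt d\,\varepsilon$-isometric plan in $\mathbb R^d$. Theorem 3.1 provides $U\in\mathrm O(d)$ with
$$d\,\mathrm{Var}(\varphi-U\theta)\le\mathrm{Var}\big(r(\varphi-U\theta)\big)\lesssim d\,\varepsilon^2\ell(2\sqrt d\,\varepsilon).$$

To bound the mean, glue two copies of the plan with $\theta'=-\theta$. Then (1) gives $d_Z(\varphi,\varphi')\ge\pi-f-f'$, and thus $|\varphi+\varphi'|\le f+f'$. It follows that $|\mathbb E(\varphi-U\theta)|=|\mathbb E\varphi|\le\varepsilon$. Since $d_Z$ is at most $\pi/2$ times the chordal distance,
$$\mathrm{EW}(\upsilon,\nu)\lesssim\varepsilon\sqrt{\log(2+\min\{d,\varepsilon^{-2}\})}.$$
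Now let $\varepsilon\downarrow S$.

**2. Lower bound.** Take $A$, $M$ and $\psi$ from the previous proof with $\varepsilon=1$. Put $T\theta:=A\theta/|A\theta|$ and $\nu:=T_\sharp\upsilon$. By (15) with $x'=0$, we have $|T\theta-A\theta|\lesssim\psi(\theta)$. Using (15) again, for both signs,
$$\big||T\theta\pm T\theta'|-|\theta\pm\theta'|\big|\lesssim\psi(\theta)+\psi(\theta').$$
For $\alpha=d_Z(\theta,\theta')$, the pair $(|\theta+\theta'|,|\theta-\theta'|)$ equals $2(\cos\frac\alpha2,\sin\frac\alpha2)$. So $\alpha$ is a Lipschitz function of this pair, and the geodesic distortion of $T$ obeys the same bound. Hence $\mathrm{SGW}(\upsilon,\nu)\lesssim\|\psi(\theta)\|\lesssim d^{-1/2}$.

On the other hand, multiplying any plan between $\upsilon$ and $\nu$ by $r$ shows that
$$\sqrt d\;\mathrm{EW}(\upsilon,\nu)\ge\mathrm W\big(\gamma,\mathrm{law}(r\,T\theta)\big)\ge|M|-\|r(A\theta-T\theta)\|\ge\sqrt{\log d}-C .$$
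This proves the claim for large $d$. For bounded $d$, it follows from $\mathrm{EW}\ge\mathrm{SGW}$. ∎

### Proof of Proposition 3.4

(a) Let $x$ be a standard Gaussian in $\mathbb R^{d-1}$, and let $\nu$ be the law of $(x,s\sin x_1)$ with $0<s\le1$. The map $x\mapsto(x,s\sin x_1)$ changes distances by at most
$$\frac{s^2|\sin x_1-\sin x_1'|^2}{2|x-x'|}\le s^2,$$
so $\mathrm{SGW}(\mu,\nu)\le s^2$. Every isometric image of $\mu$ lies in a hyperplane. Thus $\mathrm{EW}(\mu,\nu)^2$ is at least the smallest eigenvalue of the covariance of $\nu$. This eigenvalue is $\gtrsim s^2$, because $x_1$ and $\sin x_1$ are linearly independent. Let $s\to0$.

(b) Let $A$ be diagonal, with half of its entries equal to $\sqrt{3/2}$ and half equal to $\sqrt{1/2}$, and put $\nu:=A_\sharp\gamma$. Then $\mathrm{EW}(\gamma,\nu)=|A-\mathrm{Id}|\ge\sqrt d/5$. For $z\sim\mathcal N(0,2\,\mathrm{Id})$ and $\theta=z/|z|$, we have
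$$\big||Az|-|z|\big|\le\tfrac12|z|\,\Big|\sum_i\pm\theta_i^2\Big|,$$
with equally many signs of each kind. The two random factors are independent, with second moments $2d$ and $2/(d+2)$. Hence $\mathrm{GW}(\gamma,\nu)^2\le d/(d+2)\le1$. ∎
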